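\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\bm\beta}
\newcommand{\X}{\bm X}
\newcommand{\Z}{\bm Z}
\newcommand{\V}{\bm V}
\newcommand{\Vb}{\overline{\bm V}}
\newcommand{\vv}{\bm v}
\newcommand{\bb}{\bm b}
\newcommand{\B}{\bm B}
\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\U}{\mathcal U}

\begin{document}

\title{\textbf{Distribution-free confidence regions in logistic regression: what can be rejected, and from how many observations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study confidence regions for the $q$ best-fitting coefficients of a logistic regression that keep their level for every sample size $n$ and every distribution under which the score equation defines the coefficients. We show that a value can be rejected if and only if it violates one scalar inequality. The other values form a compact set, and a one-dimensional empirical likelihood test is consistent everywhere outside it. Next, we find the sample size that such inference needs. We construct a region, and a lower confidence bound for the minimal logistic risk, that are valid for all distributions. If the covariates satisfy a sub-Gaussian and a small-ball condition, the signal is bounded and $n\ge(1+\varepsilon)q$, then asymptotically the bound is exact and the diameter of the region is optimal up to a constant factor and a vanishing additive term. The logistic model need not hold. This range includes completely separated samples, for which neither the maximum likelihood estimator nor the empirical likelihood exists. For Gaussian covariates and $n\le(1-\varepsilon)q$, no valid region is bounded with probability tending to one. The high-dimensional construction is an existence result and is not intended for practical use.
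\end{abstract}

\section{Introduction}

Logistic regression is often fitted to data that it does not describe exactly. The coefficients are then defined as the root of the population score equation \cite{whi82,hjo26}. Empirical likelihood \cite{owe90,qila94} is attractive in this situation because it uses that equation and nothing else. Felipe, Garc\'{\i}a-Segador, Mart\'{\i}n, Miranda and Pardo \cite{fel21} extended the empirical likelihood ratio for this problem to a family of empirical phi-divergence test statistics. They proved that all members have a $\chi^2_q$ limit, and compared their coverage by simulation. Every member that they tried fell short of the nominal level.

Behind that comparison lies a more basic question. If the score equation is the only assumption, what can be said about the coefficients with guaranteed coverage, by any method? For a mean the answer is nothing, by the theorem of Bahadur and Savage \cite{basa56}. We show that for logistic regression exactly one inequality, out of the $q$ score equations, can be tested, and that it is enough to bound all the coefficients. Our main result concerns the number of observations needed for this. One might expect the barrier to be separation of the sample, where likelihood methods break down. For Gaussian covariates it is instead $n=q$, for every fixed strength of the signal.

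Let us set up the notation. The pairs $(\X_1,Y_1),\dots,(\X_n,Y_n)$ are independent copies of $(\X,Y)$, whose law $Q$ on $\R^q\times\{0,1\}$ is arbitrary. Put $\Z=(2Y-1)\X$ and
\[
\pi(u)=\frac1{1+e^{-u}},\qquad \ell(u)=\log(1+e^{-u}),\qquad w(u)=-\ell'(u)=\frac1{1+e^{u}} .
\]
The estimating function, the logistic risk and the minimal risk are
\[
\bm g(\X,Y,\be)=\X\,(Y-\pi(\be^T\X))=\Z\,w(\be^T\Z),\qquad
R_Q(\be)=E_Q\,\ell(\be^T\Z),\qquad R^*(Q)=\inf_{\be}R_Q(\be).
\]
Since $R_Q(\bm 0)=\log 2$, we have $0\le R^*(Q)\le\log2$. Empirical likelihood starts from two conditions.

\begin{itemize}
\item {\bf C1}: $E_Q\|\X\|<\infty$, and $E_Q\,\bm g(\X,Y,\be)=\bm0$ has exactly one solution $\be(Q)$.
\item {\bf C2}: The origin belongs to the convex hull of the vectors $\bm g(\X_i,Y_i,\be)$, $i\le n$.
\end{itemize}

Let $\mathcal P_q$ be the set of laws that satisfy {\bf C1}. For $Q\in\mathcal P_q$, uniqueness implies that $\X$ is not concentrated on a proper subspace. Hence $R_Q$ is strictly convex, with minimizer $\be(Q)$. Since $w>0$, condition {\bf C2} does not depend on $\be$. It fails exactly when the sample is completely separated.

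\begin{definition}
Fix $\alpha\in(0,1)$. A possibly randomized confidence region $C_n$ is {\bf honest} if $Q^n(\be(Q)\in C_n)\ge1-\alpha$ for all $Q\in\mathcal P_q$. A statistic $\widehat R_n$ is an {\bf honest lower bound} if $Q^n(\widehat R_n\le R^*(Q))\ge1-\alpha$ for all $Q\in\mathcal P_q$.
\end{definition}

Coverage is required under every $Q$, while the size of a region is assessed under a given law $P$. When $q$ grows we take $P$ in the following class. Write $\Sigma=E_P\X\X^T$ and $\|\vv\|_\Sigma^2=\vv^T\Sigma\vv$. For $K\ge1$, let $\mathcal R_q(K)$ consist of the laws $P\in\mathcal P_q$ with finite $\Sigma$ such that:

\begin{itemize}
\item {\bf R1}: $E_P\exp\{(\vv^T\X)^2/K^2\}\le2$ whenever $\|\vv\|_\Sigma=1$.
\item {\bf R2}: $P(|\vv^T\X|\le t)\le Kt$ whenever $\|\vv\|_\Sigma=1$ and $t>0$.
\item {\bf R3}: $\|\be(P)\|_\Sigma\le K$.
\end{itemize}

All nondegenerate centred Gaussian vectors satisfy {\bf R1} and {\bf R2} with a universal $K$. No model is imposed on $Y$ given $\X$, and our procedures use neither $\Sigma$ nor $K$.

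Let us place the results among earlier work. It is classical that a test has no power on the total variation closure of its null hypothesis \cite{basa56,rom04}, and that one-sided inference may nevertheless be possible \cite{don88}. Croux, Flandre and Haesbroeck \cite{cfh02} found that outliers can drive the logistic maximum likelihood estimator to zero but not to infinity. Theorem \ref{th1} is an exact form of this asymmetry for confidence regions. Chardon, Pathak and Zhivotovskiy \cite{cpz26} give regions that are valid for every design, assuming that the logistic model holds.

For Gaussian covariates and a correct model with $\|\be\|_\Sigma\to\gamma$, Cand\`es and Sur \cite{casu20} proved that the sample is asymptotically separated when $\lim n/q$ is below a threshold $\delta^*(\gamma)\ge2$, which tends to infinity with $\gamma$. Below it {\bf C2} fails, and no statistic of \cite{fel21} is defined at any $\be$. Theorem \ref{th3} covers the whole range $1<\lim n/q<\delta^*(\gamma)$.

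The closest work is that of M\"uller, Luo and Barber \cite{mlb25} on distribution-free lower bounds for the minimal risk of a model class. They obtain positive bounds when the class cannot interpolate the sample, and impossibility when it can interpolate many more than $n^2$ points. In between the answer depends on the class, and for linear regression they prove impossibility when $q\gg n$. Theorems \ref{th3} and \ref{th4} give the sharp threshold for logistic regression with Gaussian covariates, and it lies strictly inside the interpolating range. Blais, Ferreira Pinto and Harms \cite{bfh21} showed that distribution-free testing of separability needs at least of the order of $q/\log q$ observations. Kong and Valiant \cite{kova18} estimate the best attainable error from $o(q)$ observations when the covariance matrix is well conditioned; for binary responses they assume Gaussian covariates and a correct model. See also \cite{clm24}. We borrow from that line of work, which goes back at least to \cite{lns99}, the unbiased estimation of polynomial approximations. To our knowledge, its use to verify a dual solution under an arbitrary law is new.

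The paper is organized in the following way. Section 2 identifies the values that can be rejected and gives an empirical likelihood region that rejects them. Section 3 treats a dimension proportional to the sample size. Section 4 contains the conclusions.

\section{An honest empirical likelihood region}

Put $s(u)=uw(u)$, so that $\be^T\bm g(\X,Y,\be)=s(\be^T\Z)$. This function is bounded above, with maximum $s^*=0.278\ldots$ The empirical likelihood weights are proportional to $1/(1+\bm t^T\bm g)$, where $\bm t$ is the Lagrange multiplier. Suppose that we ask for $1+\bm t^T\bm g\ge0$ at every possible observation, and not only at those in the sample. Since $w\ge1/2$ on $(-\infty,0]$, we need $\bm t^T\bm z\ge0$ whenever $\be^T\bm z\le0$. Hence $\bm t=-\lambda\be$ with $0\le\lambda\le1/s^*$. This suggests the following statistic.

\begin{definition}
For $\be\in\R^q$ let
\[
T_n^+(\be)=2\max_{0\le\lambda\le1/s^*}\sum_{i=1}^n\log\{1-\lambda s(\be^T\Z_i)\},\qquad
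C_n^+=\Big\{\be:\ T_n^+(\be)\le2\log\frac{n+1}\alpha\Big\}.
\]
For $P\in\mathcal P_q$ let
\[
G_P(\be)=E_P\big[\be^T\X\,(Y-\pi(\be^T\X))\big],\qquad \U(P)=\{\be:\ G_P(\be)\ge0\}.
\]
\end{definition}

The statistic $T_n^+$ is the known empirical likelihood statistic for the mean of a variable that is bounded on one side \cite{hota15}. The factor $n+1$ comes from the theory of universal portfolios \cite{coor96}.

\subsection{Coverage and power function}

\begin{theorem}\label{th1}
Let $P\in\mathcal P_q$.
\begin{enumerate}
\item[(a)] The set $\U(P)$ is compact, is star-shaped about $\bm0$ and contains $\be(P)$. Its interior is nonempty if $\be(P)\ne\bm0$.
\item[(b)] If $\be\in\U(P)$, then $P^n(\be\in C_n)\ge1-\alpha$ for every $n$ and every honest region $C_n$.
\item[(c)] The region $C_n^+$ is honest for all $n$ and $q$. If $\be\notin\U(P)$, then $P^n(\be\in C_n^+)\to0$.
\end{enumerate}
\end{theorem}

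\begin{proof}
(a) The function $G_P(\be)=-\be^T\nabla R_P(\be)$ is continuous and vanishes at $\bm0$ and at $\be(P)$. By convexity, $R_P(\be)+G_P(\be)\le R_P(\bm0)$, so
\begin{equation}\label{level}
\U(P)\subset\{\be:\ R_P(\be)\le\log2\}.
\end{equation}
The set on the right is bounded, because $R_P$ is convex and has a unique minimizer. For $\be\ne\bm0$, the function $G_P(r\be)/r=E_P[\be^T\Z\,w(r\be^T\Z)]$ is strictly decreasing in $r>0$. Hence $\U(P)$ is star-shaped, and $G_P(\be(P)/2)>0$ if $\be(P)\ne\bm0$.

(b) Let $\bm a=E_P\,\bm g(\X,Y,\be)$, so that $\be^T\bm a\ge0$. For $t>0$, add to $P$ an atom at $(\bm x,y)=(-t\bm a,1)$ of mass
\[
\frac1{t\,w(-t\be^T\bm a)}\le\frac2t ,
\]
and normalize to obtain a law $Q_t$. Before normalization the atom contributes $-\bm a$ to the integral of $\bm g$. As $R_{Q_t}$ is strictly convex, $Q_t\in\mathcal P_q$ and $\be(Q_t)=\be$. Therefore $Q_t^n(\be\in C_n)\ge1-\alpha$. The total variation distance between $Q_t^n$ and $P^n$ is at most $2n/t$, and we let $t\to\infty$.

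(c) Let $Q\in\mathcal P_q$ and $\be=\be(Q)$. The variables $e_i=1-s(\be^T\Z_i)/s^*$ are independent and nonnegative, with mean one. Let $A_j$ be the average of the products of $j$ distinct $e_i$, with $A_0=1$. For $x=\lambda s^*\in[0,1]$,
\[
\prod_{i=1}^n(1-x+xe_i)=\sum_{j=0}^n\binom njx^j(1-x)^{n-j}A_j\le\sum_{j=0}^nA_j .
\]
Thus $E_Q\exp\{T_n^+(\be)/2\}\le n+1$, and Markov's inequality gives honesty.

Now let $G_P(\be)<0$. By dominated convergence, $\lambda\mapsto E_P\log\{1-\lambda s(\be^T\Z)\}$ has right derivative $-G_P(\be)>0$ at zero. It is therefore positive at some $\lambda$, and the law of large numbers gives $\liminf T_n^+(\be)/n>0$ almost surely.
\end{proof}

Let us draw some consequences. First, an honest region contains both $\bm0$ and $\be(P)$ with probability at least $1-2\alpha$. So, in any norm,
\begin{equation}\label{diam}
P^n\big(\operatorname{diam}C_n\ge\|\be(P)\|\big)\ge1-2\alpha .
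\end{equation}
Second, the proof of (b) with $\be=\bm0$ gives laws arbitrarily close to $P$ whose minimal risk is $\log2$. So only lower confidence bounds for $R^*$ can be informative. Third, $Q_t$ differs from $P$ by one atom, so merely assuming that further moments are finite changes nothing.

To picture $\U(P)$, note that if $R_P$ were quadratic it would be the ball, in the metric of the Hessian, with diameter $[\bm0,\be(P)]$. The same ellipsoid appears in Chamberlain and Leamer's bounds for posterior means \cite{chle76}.

Suppose now that the model has an intercept, and that coverage is required only for laws whose first covariate equals one. Then the values that cannot be rejected are those with
\begin{equation}\label{cox}
E_P[Y-\pi(\be^T\X)]=0\quad\text{and}\quad G_P(\be)\ge0 .
\end{equation}
Indeed, the first condition concerns a bounded variable, so Hoeffding's inequality gives a valid and consistent test of it. Conversely, under \eqref{cox} we have $E_P\,\bm g=(0,\widetilde{\bm a})$. In the proof of (b), use the two atoms $((1,-t\widetilde{\bm a}),1)$ and $((1,t\widetilde{\bm a}),0)$, each with mass $1/(2t|y-\pi(\be^T\bm x)|)=O(1/t)$. Together they contribute $-(0,\widetilde{\bm a})$. The two quantities in \eqref{cox} are the scores for the intercept and the slope in Cox's calibration test \cite{cox58}.

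\subsection{Asymptotic shape of the region}

We now show that $C_n^+$ recovers the whole set $\U(P)$ when $P\in\mathcal R_q(K)$ and $q=o(n)$. We use the following standard bound, in which $\|\cdot\|$ is the operator norm.

\begin{lemma}\label{opnorm}
Let $\V_1,\dots,\V_\nu$ be independent vectors in $\R^q$ with $E\exp\{(\vv^T\V_i)^2/K^2\}\le2$ for all unit vectors $\vv$. With probability at least $1-e^{-\nu}$,
\[
\Big\|\frac1\nu\sum_{i=1}^\nu\V_i\V_i^T\Big\|\le8K^2(1+q/\nu).
\]
\end{lemma}

\begin{proof}
For a fixed unit vector, $\sum_i(\vv^T\V_i)^2>2K^2(\nu+q)$ has probability at most $2^\nu e^{-2\nu-2q}$. Take a union bound over a $1/2$-net of the sphere with at most $5^q$ points. The maximum of a seminorm on the sphere is at most twice its maximum on the net.
\end{proof}

\begin{theorem}\label{th2}
Fix $K$ and $\alpha$. Let $q=q_n=o(n)$ and $P=P_n\in\mathcal R_q(K)$. Then the Hausdorff distance between $C_n^+$ and $\U(P)$, in the norm $\|\cdot\|_\Sigma$, is $O_P\big(\sqrt{(q+\log n)/n}\big)$.
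\end{theorem}

\begin{proof}
By a linear change of variables we may take $\Sigma=I$. Constants below depend only on $K$. Let $W=w(\be(P)^T\Z)$, so that $E[W\Z]=\bm0$. Since $\ell(u)\ge\max(-u,0)$,
\[
R_P(\be)=E[\ell(\be^T\Z)+W\be^T\Z]\ge E\big[\min(W,1-W)\,|\be^T\Z|\big]\ge\frac{w(2K)}{8K}\|\be\| .
\]
The last step uses that each of the events $|\be(P)^T\Z|\le2K$ and $|\be^T\Z|\ge\|\be\|/(4K)$ has probability at least $3/4$. By \eqref{level}, $\U(P)$ lies in a ball about the origin of constant radius $r_0$.

For a unit vector $\vv$ and $r\ge0$, let $\mu(\vv,r)=E[\vv^T\Z\,w(r\vv^T\Z)]$, and let $\widehat\mu$ be its sample version. Both are nonincreasing in $r$. The event $1/(4K)\le|\vv^T\Z|\le2$ has probability at least $1/2$. Hence there is $c\in(0,1]$ such that
\[
\partial_r\mu(\vv,r)=-E\big[(\vv^T\Z)^2\ell''(r\vv^T\Z)\big]\le-c,\qquad 0\le r\le r_0+1 .
\]
Let $r(\vv)=\max\{r\ge0:r\vv\in\U(P)\}$. Then $\mu(\vv,r(\vv))\le0$, with equality if $r(\vv)>0$.

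The partial derivatives of $uw(ru)$ in $u$ and in $r$ are bounded in absolute value by $2$ and $u^2$. By {\bf R1}, the increments of $\vv^T\Z\,w(r\vv^T\Z)$ therefore have sub-exponential norm at most $C(\|\vv-\vv'\|+|r-r'|)$. Bernstein's inequality and chaining over a bounded subset of $\R^{q+1}$ \cite[Theorem 3.5]{dir15} give
\[
E\sup_{\|\vv\|=1,\ r\le r_0+1}|\widehat\mu-\mu|\le C\big(\sqrt{q/n}+q/n\big).
\]
Put $a=A\sqrt{(q+\log n)/n}$ with $A$ fixed and large. With probability at least $1-C/A-e^{-n}$, the supremum is at most $a$ and $\|n^{-1}\sum_i\Z_i\Z_i^T\|\le16K^2$. We work on this event, with $n$ so large that $2a/c\le1$.

If $0<r\le r(\vv)-a/c$, then $\widehat\mu(\vv,r)\ge0$. From $\log(1+x)\le x$ we get $T_n^+(r\vv)=0$. Also $T_n^+(\bm0)=0$.

If $r\ge r(\vv)+2a/c$, then $\widehat\mu(\vv,r)\le\widehat\mu(\vv,r(\vv)+2a/c)\le-a$. Take $\lambda=a/(32K^2r)\le1$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $|s(u)|\le|u|$,
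\[
T_n^+(r\vv)\ge2n\,(\lambda ra-16K^2\lambda^2r^2)=\frac{na^2}{32K^2}.
\]
This exceeds $2\log\{(n+1)/\alpha\}$ when $A$ and $n$ are large. Thus the Hausdorff distance is at most $2a/c$.
\end{proof}

\section{Dimension proportional to the sample size}

If the sample is completely separated, $T_n^+$ vanishes along every separating direction and $C_n^+$ is unbounded. The empirical risk then has infimum zero. The next theorem shows that informative honest inference is still possible.

\begin{theorem}\label{th3}
For each $\alpha\in(0,1)$ there are regions $C_n$ and statistics $\widehat R_n$, depending only on $\alpha$ and the data, with the following properties.
\begin{enumerate}
\item[(a)] For all $n$ and $q$, every law $Q$ and every $\be$ with $R_Q(\be)\le\log2$,
\[
Q^n\big(\be\in C_n\ \text{and}\ \widehat R_n\le R_Q(\be)\big)\ge1-\alpha .
\]
In particular, $C_n$ and $\widehat R_n$ are honest.
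\item[(b)] For all $K\ge1$ and $\varepsilon>0$ there is a constant $C(K,\varepsilon)$ such that the following holds. If $n\to\infty$, $n\ge(1+\varepsilon)q_n$ and $P=P_n\in\mathcal R_{q_n}(K)$, then for every $\eta>0$, with probability tending to one,
\[
\sup_{\be\in C_n}\|\be\|_\Sigma\le C(K,\varepsilon)\,\|\be(P)\|_\Sigma+\eta
\qquad\text{and}\qquad \widehat R_n\ge R^*(P)-\eta .
\]
\end{enumerate}
\end{theorem}

For $\alpha<1/2$, inequality \eqref{diam} shows that the order $\|\be(P)\|_\Sigma$ cannot be improved.

Let us explain the idea of the proof. Put $h(x)=\ell(x)+xw(x)$, the entropy of a Bernoulli law with parameter $w(x)$. Then $h'(x)=-x\ell''(x)$, so $h$ is 1-Lipschitz and $h(x)\ge\log2-x^2/8$. Convexity of $\ell$ gives
\begin{equation}\label{breg}
d(u,x):=\ell(u)+w(x)u-h(x)=\ell(u)-\ell(x)-\ell'(x)(u-x)\ge0 .
\end{equation}
Hence any function $\xi$ with $E[\Z\,w(\xi(\Z))]=\bm0$ proves that $R^*\ge E\,h(\xi(\Z))$. This is the empirical likelihood constraint, imposed on the population. On a separated sample no positive weights satisfy the constraint. We shall therefore define $\xi$ as an expectation under the unknown law, and check the constraint approximately without ever evaluating $\xi$.

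\subsection{Construction}

If $n\le q+1$, put $C_n=\R^q$ and $\widehat R_n=0$. Otherwise split the sample into a first part of size $n_1=\lceil(n+q)/2\rceil$ and a second part of size $n_2=n-n_1\le n_1$. Let $\Sh=n_1^{-1}\sum_{i\le n_1}\X_i\X_i^T$. We first describe a procedure for a fixed triple $\iota=(M,N,k)$ of positive integers with $k\ge4$. It begins with two checks.

\begin{itemize}
\item {\bf V1}: $n_2\ge n/M$, the matrix $\Sh$ is nonsingular, and for every $\vv$ at least $n_1/M$ indices $i\le n_1$ satisfy $|\vv^T\X_i|\ge\|\vv\|_{\Sh}/M$.
\item {\bf V2}: The vectors $\V_i=\Sh^{-1/2}\Z_i$ satisfy $\|n_2^{-1}\sum_{i>n_1}\V_i\V_i^T\|\le M$.
\end{itemize}

Until the end of the proof of Theorem \ref{th3}, expectations that involve the second part or a new observation $\Z$ are conditional on the first part. Write
\[
\V=\Sh^{-1/2}\Z,\qquad \Vb=\V\,1\{\|\V\|^2\le Mn_1\},\qquad \kappa=Q(\|\V\|^2>Mn_1).
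\]
Under {\bf V2} we have $\Vb_i=\V_i$ for all $i>n_1$.

\begin{lemma}\label{poly}
Let $k\ge4$ and $f_1(u)=(3u/k^{3/4})^{2k}$. There are polynomials $w_k$ and $h_k$ of degree at most $k$ such that $|w-w_k|$ and $|h-h_k|$ are bounded on $\R$ by $2k^{-1/4}+\sqrt{f_1}$.
\end{lemma}

\begin{proof}
Both functions are 1-Lipschitz and bounded by one. Put $a=k^{3/4}$. Jackson's theorem gives a polynomial of degree at most $k$ with error at most $\pi a/(2k+2)\le2k^{-1/4}$ on $[-a,a]$. This polynomial is bounded by $3$ there. By the extremal property of Chebyshev polynomials, it is bounded by $3(2|u|/a)^k$ for $|u|>a$; see \cite{che66} for both facts. So the error for $|u|>a$ is at most $4(2|u|/a)^k\le(3|u|/a)^k$.
\end{proof}

Let $L=\exp\sqrt{\log n}$, which grows faster than any power of $\log n$ and more slowly than any positive power of $n$. Let $\chi(u)=\max\{-L,\min(u,L)\}$. For a polynomial $f(u)=\sum_{l=0}^{2k}c_lu^l$ and a list $\mathcal B=(\bb^1,\dots,\bb^{2k})$ of vectors, define
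\[
f[\mathcal B](\vv)=\sum_{l=0}^{2k}c_l\prod_{j=1}^l\chi(\vv^T\bb^j).
\]

Divide the second part into as many batches of equal size $m$ as the following definitions require, with $m$ as large as possible. The number of batches depends only on $N$ and $k$. Put $\B_0=\bm0$ and, for $t<N$,
\begin{equation}\label{rec}
\B_{t+1}=\B_t^0+\frac1{Mm}\sum_{i\in J}\Vb_i\;w_k[\mathcal B_t](\Vb_i),\qquad \mathcal B_t=(\B_t^1,\dots,\B_t^{2k}).
\end{equation}
Here $\B_t^0,\dots,\B_t^{2k}$ are copies of $\B_t$ computed from disjoint sets of batches, and $J$ is a further batch. With $f_2(u)=u^2$ and $f_3=h_k$, define in the same way
\[
S_j=\frac1m\sum_{i\in J}f_j[\mathcal B_N](\Vb_i)\quad(j=1,2,3),\qquad
\bm A=\frac1m\sum_{i\in J}\Vb_i\;w_k[\mathcal B_N](\Vb_i).
\]
Let $S_0=\bm A^T\bm A'$, where $\bm A'$ is a copy of $\bm A$ computed from other batches.

The function announced above is $\xi(\vv)=E\,\chi(\vv^T\B_N)$. By independence of the copies, $E\,f[\mathcal B_N](\vv)=f(\xi(\vv))$. Writing $\xi$ for $\xi(\Vb)$, we obtain, under every law $Q$,
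\begin{equation}\label{unb}
ES_0=\big\|E[\Vb\,w_k(\xi)]\big\|^2,\qquad ES_j=E\,f_j(\xi)\quad(j=1,2,3).
\end{equation}

The vectors $\B_t$ need not concentrate, because the batches may be much smaller than the dimension. The scalars $S_j$ do concentrate.

\begin{lemma}\label{conc}
Fix $\iota$ and a first part that satisfies {\bf V1}. Let $\mathcal F_\iota$ be the event that {\bf V2} holds and that either $\kappa>n^{-1/2}$ or $\max_{0\le j\le3}|S_j-ES_j|>1/k$. The conditional probability of $\mathcal F_\iota$ is at most $e_\iota(n)$, where $e_\iota(n)\to0$ as $n\to\infty$ and $e_\iota(n)$ does not depend on $q$, $Q$ or the first part.
\end{lemma}

\begin{proof}
All bounds in this proof depend only on $\iota$ and $n$. Note that $q\le n$ and that $m$ is of order $n$. Call a probability negligible if it is $O(n^{-c})$ for every $c$. For independent variables $\zeta_i\in[0,1]$, the inequality $e^{-\zeta_i}\le1-\zeta_i/2$ gives
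\begin{equation}\label{low}
\Pr\Big(\sum_i\zeta_i\le1\Big)\le\exp\Big(1-\frac12\sum_iE\zeta_i\Big).
\end{equation}

If $\kappa>n^{-1/2}$, then {\bf V2} has probability at most $(1-n^{-1/2})^{n/M}\to0$. If $E(\vv^T\Vb)^2>L$ for some unit vector $\vv$, apply \eqref{low} with $\zeta_i=(\vv^T\Vb_i)^2/(Mn_1)$, $i>n_1$. It shows that {\bf V2} has probability at most $\exp\{1-L/(2M^2)\}\to0$. It remains to consider the case $\kappa\le n^{-1/2}$ and $\|E\,\Vb\,\Vb^T\|\le L$.

Let $\Omega$ be the set of samples $(\Vb_i)_{i>n_1}$ with $\|m^{-1}\sum_{i\in J}\Vb_i\Vb_i^T\|\le L^2$ for every batch $J$. By the matrix Chernoff inequality \cite[Theorem 1.1]{tro12}, a given batch violates this with probability at most $q(e/L)^{mL^2/(Mn)}$. So the complement of $\Omega$ is negligible.

Write $\|a\|_m^2=m^{-1}\sum_{i\in J}a_i^2$. In each batch of a sample $(\vv_i)\in\Omega$,
\begin{equation}\label{two}
\Big\|\frac1m\sum_{i\in J}a_i\vv_i\Big\|\le L\|a\|_m,\qquad \|(\vv_i^T\bb)_{i\in J}\|_m\le L\|\bb\|
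\end{equation}
for all $a$ and $\bb$. Because of the truncation $\chi$, each polynomial $f$ in use satisfies
\[
|f[\mathcal B](\vv)|\le L^{O(1)},\qquad
|f[\mathcal B](\vv)-f[\widetilde{\mathcal B}](\vv)|\le L^{O(1)}\sum_j|\vv^T(\bb^j-\widetilde\bb^j)| .
\]
Take two samples $(\vv_i)$ and $(\widetilde\vv_i)$ in $\Omega$ that differ in at most $\nu$ places. Apply \eqref{two} separately to the indices where they agree and to those where they differ. This gives
\[
\Big\|\frac1m\sum_{i\in J}\big\{\vv_if[\mathcal B](\vv_i)-\widetilde\vv_if[\widetilde{\mathcal B}](\widetilde\vv_i)\big\}\Big\|
\le L^{O(1)}\Big(\max_j\|\bb^j-\widetilde\bb^j\|+\sqrt{\nu/n}\Big).
\]
The same bound holds without the factors $\vv_i$ and $\widetilde\vv_i$. By induction in \eqref{rec}, the two values of each copy of $\B_t$ differ by at most $L^{O(1)}\sqrt{\nu/n}$. Since $\|\bm A\|,\|\bm A'\|\le L^{O(1)}$ on $\Omega$, the two values of each $S_j$ also differ by at most $L^{O(1)}\sqrt{\nu/n}$.

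Let $\mu_j$ be a median of $S_j$. For large $n$, both $\Omega\cap\{S_j\le\mu_j\}$ and $\Omega\cap\{S_j\ge\mu_j\}$ have probability at least $1/3$. In a product of at most $n$ probability spaces, the Hamming distance to such a set exceeds $\nu$ with probability at most $3e^{-\nu^2/n}$ \cite[Proposition 2.1.1]{tal95}. Taking $\nu=L\sqrt n$, we find that $|S_j-\mu_j|\le L^{O(1)}n^{-1/4}$ outside a negligible event. Finally, $|S_j|\le nL^{O(1)}$ for every sample, so $ES_j-\mu_j\to0$.
\end{proof}

We can now complete the construction. Put
\[
C_\alpha=2+2\log(4/\alpha),\qquad c_M=\frac{\ell''(2M^{3/2}+1)}{32M^3},
\]
\[
\widehat\delta=\sqrt{|S_0|+1/k}+\sqrt{|S_1|+1/k}+2k^{-1/4},\qquad
\widehat\Delta=\sqrt{MC_\alpha}\;\widehat\delta,\qquad \widehat a=\sqrt{|S_2|+1/k},
\]
and add a last check.

\begin{itemize}
\item {\bf V3}: $\widehat a\le M$ and $\widehat\Delta\le c_M/2$.
\end{itemize}

When {\bf V1}--{\bf V3} hold, the triple $\iota$ returns
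\begin{equation}\label{out}
\widehat\rho_\iota=\frac{4M\widehat a+\widehat\Delta}{c_M},\qquad
\widehat R_\iota=S_3-3\widehat\delta-\widehat\rho_\iota\widehat\Delta .
\end{equation}
Choose $n_\iota\ge M+N+k^2$ such that, for all $n\ge n_\iota$, the batches are nonempty under {\bf V1} and
\[
e_\iota(n)\le\alpha\,2^{-M-N-k-1},\qquad (n/2)^{-1/4}+n^{-1/2}\le\frac1{2M},\qquad 2e^{-\sqrt n}\le\frac\alpha4 .
\]

\begin{definition}
Call $\iota$ {\bf accepted} if $n\ge n_\iota$ and {\bf V1}--{\bf V3} hold. Put
\[
C_n=\{\be:\ \|\be\|_{\Sh}\le\min_\iota\widehat\rho_\iota\},\qquad \widehat R_n=\max\{0,\max_\iota\widehat R_\iota\},
\]
where $\iota$ runs over the finitely many accepted triples. If there are none, put $C_n=\R^q$ and $\widehat R_n=0$.
\end{definition}

\subsection{Coverage}

\begin{proof}[Proof of Theorem \ref{th3}(a)]
We may assume that $n\ge q+2$ and that $n\ge n_\iota$ for some $\iota$. Put $U=\be^T\Z$, $U_i=\be^T\Z_i$ and $\sigma=\|\be\|_{\Sh}$, so that $\sigma^2=n_1^{-1}\sum_{i\le n_1}U_i^2$. We exclude three events.

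First, by the Dvoretzky--Kiefer--Wolfowitz inequality, outside an event of probability $2e^{-2\sqrt{n_1}}\le\alpha/4$,
\begin{equation}\label{dkw}
Q(|U|\ge t)\ge n_1^{-1}\#\{i\le n_1:|U_i|\ge t\}-n_1^{-1/4}\qquad\text{for all }t .
\end{equation}

Second, the function $\varphi(x)=n_1E\min\{U^2/(n_1x),1\}$ is continuous and nonincreasing on $(0,\infty)$ and tends to zero at infinity. If it exceeds $C_\alpha$ somewhere, choose $x_0$ with $\varphi(x_0)=C_\alpha$. By \eqref{low}, the event $\sigma^2<x_0$ has probability at most $e^{1-C_\alpha/2}=\alpha/4$. Outside it we have, whenever $\Sh$ is nonsingular,
\begin{equation}\label{sec}
E\min(U^2,n_1\sigma^2)\le C_\alpha\sigma^2 .
\end{equation}
Here $\sigma$ is held fixed in the expectation. If $\sigma=0$, then $\be=\bm0$ and \eqref{sec} is trivial.

Third, we exclude the events $\mathcal F_\iota$ for all $\iota$ such that $n\ge n_\iota$ and {\bf V1} holds. By Lemma \ref{conc} their total probability is at most $\alpha/2$.

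Outside these events, let $\iota$ be accepted. It suffices to show that $\sigma\le\widehat\rho_\iota$ and $R_Q(\be)\ge\widehat R_\iota$. By \eqref{unb} and Lemma \ref{poly},
\[
\big\|E[\Vb w_k(\xi)]\big\|+\big\{E(w(\xi)-w_k(\xi))^2\big\}^{1/2}\le\widehat\delta,\qquad
E\xi^2\le\widehat a^2,\qquad Eh(\xi)\ge S_3-2\widehat\delta .
\]
Also $\kappa\le n^{-1/2}\le1/k\le\min(\widehat a^2,\widehat\delta)$.

Let $\overline U=(\Sh^{1/2}\be)^T\Vb$. It equals $U$ except on an event of probability $\kappa$, where it is zero. Moreover $\overline U^2\le M\min(U^2,n_1\sigma^2)$, so $E\overline U^2\le MC_\alpha\sigma^2$ by \eqref{sec}. Writing $w=w_k+(w-w_k)$ and using the Cauchy--Schwarz inequality, we get $|E[\overline Uw(\xi)]|\le\sigma\widehat\Delta$. Since $\ell\ge0$ and $\ell(0)<1$, we have $E\ell(\overline U)\le R_Q(\be)+\kappa$. Hence \eqref{breg} gives
\begin{equation}\label{key}
0\le E\,d(\overline U,\xi)\le R_Q(\be)+\kappa+\sigma\widehat\Delta-Eh(\xi)\le2\widehat a^2+\sigma\widehat\Delta .
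\end{equation}
The last step uses $R_Q(\be)\le\log2$ and $h(x)\ge\log2-x^2/8$.

If $\sigma\le4M^{3/2}\widehat a$, then $\sigma\le\widehat\rho_\iota$. Suppose that $\sigma$ is larger. By {\bf V1}, \eqref{dkw} and the choice of $n_\iota$, we have $Q(|\overline U|\ge\sigma/M)\ge1/(2M)$. By Chebyshev's inequality, $Q(|\xi|>2\sqrt M\,\widehat a)\le1/(4M)$. So with probability at least $1/(4M)$,
\[
|\xi|\le2M^{3/2}\qquad\text{and}\qquad|\overline U-\xi|\ge\frac{\sigma}{2M}.
\]
For $|x|\le2M^{3/2}$,
\[
d(u,x)\ge\tfrac12\,\ell''(2M^{3/2}+1)\min\{(u-x)^2,|u-x|\},
\]
by Taylor's formula when $|u-x|\le1$ and by convexity otherwise. Thus \eqref{key} yields
\[
c_M\min(\sigma^2,\sigma)\le2\widehat a^2+\sigma\widehat\Delta .
\]
If $\sigma\ge1$, then {\bf V3} gives $\sigma\le4\widehat a^2/c_M\le4M\widehat a/c_M$. If $\sigma<1$, then $\sigma\le\sqrt{2/c_M}\,\widehat a+\widehat\Delta/c_M$. In all cases $\sigma\le\widehat\rho_\iota$.

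Finally, the first two inequalities in \eqref{key} give $R_Q(\be)\ge Eh(\xi)-\kappa-\widehat\rho_\iota\widehat\Delta\ge\widehat R_\iota$.
\end{proof}

Letting $R_Q(\be)$ decrease to $R^*(Q)$, we see that $Q^n(\widehat R_n\le R^*(Q))\ge1-\alpha$ also for laws outside $\mathcal P_q$. In particular, rejecting when $\widehat R_n>0$ is a level $\alpha$ test of the hypothesis that the population is completely separated.

\subsection{Size of the region}

The condition $n\ge(1+\varepsilon)q$ enters through the following lemma, which is the usual volumetric proof of a Kashin-type embedding.

\begin{lemma}\label{spread}
Under the assumptions of Theorem \ref{th3}(b), there is $D=D(K,\varepsilon)\ge1$ such that, with probability tending to one, for all $\vv$,
\begin{equation}\label{kas}
D^{-1}\|\vv\|_\Sigma\le\frac1{n_1}\sum_{i\le n_1}|\vv^T\X_i|\le\|\vv\|_{\Sh}\le D\|\vv\|_\Sigma .
\end{equation}
\end{lemma}

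\begin{proof}
Take $\Sigma=I$ and note that $n_1\ge(1+\varepsilon/2)q$. The middle inequality is that of Cauchy--Schwarz. Lemma \ref{opnorm} gives the last one with constant $4K$.

For a unit vector $\vv$ and $0<t<1$, condition {\bf R2} gives $E\exp(-|\vv^T\X|/t)\le Kt$. So the average in \eqref{kas} is at most $t$ with probability at most $(eKt)^{n_1}$. The sphere has a $t/(8K)$-net with at most $(20K/t)^q$ points. For $t=t(K,\varepsilon)$ small enough,
\[
(eKt)^{n_1}(20K/t)^{n_1/(1+\varepsilon/2)}\to0 .
\]
Hence, with probability tending to one, the average exceeds $t$ on the net. By the upper bound it then exceeds $t/2$ on the sphere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}(b)]
Fix a first part that satisfies \eqref{kas}. By the Paley--Zygmund inequality, for every $\vv$ a fraction at least $1/(4D^4)$ of its indices have $|\vv^T\X_i|\ge\|\vv\|_{\Sh}/(2D^2)$. The vector $\V$ satisfies the hypothesis of Lemma \ref{opnorm} with constant $DK$, and $\|E\V\V^T\|\le D^2$. For large $n$ the ratio $n_2/n$ is bounded below in terms of $\varepsilon$. We can therefore fix $M=M(K,\varepsilon)\ge2D^2K+1$ such that, for large $n$, {\bf V1} holds and {\bf V2} fails with probability at most $e^{-n_2}$.

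The function $F(\bb)=E\,\ell(\bb^T\V)$ is convex, and its gradient is $M$-Lipschitz. Its minimum $R^*(P)$ is attained at $\bb^*=\Sh^{1/2}\be(P)$, and $\|\bb^*\|\le D\|\be(P)\|_\Sigma\le DK$. Starting from $\bb_0=\widetilde\bb_0=\bm0$, consider the two deterministic sequences
\[
\bb_{t+1}=\bb_t+M^{-1}E[\V w(\bb_t^T\V)],\qquad
\widetilde\bb_{t+1}=\widetilde\bb_t+M^{-1}E[\V w_k(\widetilde\bb_t^T\V)] .
\]
The first is gradient descent for $F$. As is well known, its step map is nonexpansive, $F(\bb_N)-F(\bb^*)\le M\|\bb^*\|^2/(2N)$, and $\|\nabla F\|^2\le2M\{F-F(\bb^*)\}$; see \cite{bec17}. Hence
\begin{equation}\label{gd}
\|\bb_t\|\le2\|\bb^*\|,\qquad\|\nabla F(\bb_N)\|\le MDK/\sqrt N .
\end{equation}

Write $o_k(1)$ for terms that tend to zero as $k\to\infty$ with $K,\varepsilon,N$ fixed, uniformly in $n$, $P$ and the first part. The sub-Gaussian bound gives
\[
Ef_1(\bb^T\V)\le2\big(3DK\|\bb\|\,k^{-1/4}\big)^{2k}.
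\]
By Lemma \ref{poly}, $(w-w_k)(\bb^T\V)$ and $(h-h_k)(\bb^T\V)$ have $L^2$ norm $o_k(1)$, uniformly over $\|\bb\|\le2DK+1$. Also $\|E[\V\zeta]\|\le D(E\zeta^2)^{1/2}$ for any variable $\zeta$. Induction on $t$ now gives $\|\widetilde\bb_t-\bb_t\|=o_k(1)$ for $t\le N$.

Let $\B_t^\circ$ and $S_j^\circ$ be defined as $\B_t$ and $S_j$, with $\V_i$ in place of $\Vb_i$ and the identity in place of $\chi$. By independence of the copies, $E\B_t^\circ=\widetilde\bb_t$, and so
\[
ES_0^\circ=\big\|E[\V w_k(\widetilde\bb_N^T\V)]\big\|^2,\qquad ES_j^\circ=Ef_j(\widetilde\bb_N^T\V)\quad(j=1,2,3).
\]
We have $Eh(\bb^T\V)=F(\bb)-\bb^T\nabla F(\bb)$. Together with \eqref{gd}, this gives
\begin{equation}\label{means}
\begin{aligned}
0\le ES_0^\circ&\le(MDK)^2/N+o_k(1), & ES_1^\circ&=o_k(1),\\
0\le ES_2^\circ&\le4D^4\|\be(P)\|_\Sigma^2+o_k(1),\qquad & ES_3^\circ&\ge R^*(P)-2MD^2K^2/\sqrt N-o_k(1).
\end{aligned}
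\end{equation}

Next we show that $ES_j-ES_j^\circ\to0$ as $n\to\infty$ for fixed $\iota$. Each inner product $\V_i^T\B_t^\circ$ in the construction has independent factors. So its absolute value exceeds $\|\B_t^\circ\|\log n$ with probability at most $2\exp\{-(\log n)^2/(DK)^2\}$. Outside a negligible event, in the sense of the proof of Lemma \ref{conc}, this happens for none of the $O(n)$ inner products, and {\bf V2} holds. Under {\bf V2} the second moment matrix of every batch has norm $O(1)$. Induction in \eqref{rec} then bounds all the norms $\|\B_t^\circ\|$, and all the inner products, by a power of $\log n$. For large $n$ this is less than $L$, so no truncation acts and $S_j=S_j^\circ$. Both variables are bounded by a fixed polynomial in $\max_{i>n_1}\|\V_i\|$, so their second moments are $n^{O(1)}$. The claim follows from the Cauchy--Schwarz inequality.

By Lemma \ref{conc}, therefore, $|S_j-ES_j^\circ|\le2/k$ for all $j$, with probability tending to one. Given $\eta'>0$, choose first $N$ and then $k$ large. By \eqref{means}, with probability tending to one,
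\[
\widehat\delta\le\widehat\Delta\le\eta',\qquad \widehat a\le2D^2\|\be(P)\|_\Sigma+\eta',\qquad S_3\ge R^*(P)-\eta' .
\]
If $\eta'$ is small, {\bf V3} then holds, and $\iota$ is accepted once $n\ge n_\iota$. Now \eqref{out} and \eqref{kas} give both assertions, with $C(K,\varepsilon)=8MD^3/c_M$, when $\eta'$ is small enough in terms of $\eta$.
\end{proof}

\subsection{Fewer observations than covariates}

The last theorem shows that the constant $1$ in the condition $n\ge(1+\varepsilon)q$ is sharp. Its proof hides a nearly separating direction in a random direction of very small variance. This device was used for linear regression in \cite{kova18,mlb25}. We adapt it and compute the limiting likelihood ratio. Below, $\Phi$ is the standard normal distribution function, and the events in the statement are assumed measurable.

\begin{theorem}\label{th4}
Let $q\to\infty$ and $n/q\to\delta\in[0,1)$. Suppose that under $P$ the vector $\X$ is centred Gaussian with nonsingular covariance, and that the logistic model holds with arbitrary coefficients. For any honest regions $C_n$ and honest lower bounds $\widehat R_n$, the upper limits of $P^n(C_n\text{ is bounded})$ and of $P^n(\widehat R_n>0)$ are at most
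\[
\Phi\Big(\Phi^{-1}(\alpha)+\sqrt{-\tfrac12\log(1-\delta)}\Big)<1 .
\]
\end{theorem}

\begin{proof}
After a linear change of variables, $\X=(X^{(1)},\widetilde\X)$, where $\widetilde\X$ is standard Gaussian in $\R^p$, $p=q-1$, and is independent of $(X^{(1)},Y)$. Take $q$ so large that $n\le p-1$. Let $\zeta$ be an independent sign with $\Pr(\zeta=-1)=\epsilon\in(0,1/2)$. For a unit vector $\bm\theta\in\R^p$ and $t\ge0$, let $Q_{\bm\theta,t}$ be the law obtained on replacing $\widetilde\X$ by
\[
(I-\bm\theta\bm\theta^T)\widetilde\X+t\,\zeta\,(2Y-1)\,\bm\theta .
\]

Let $t>0$. In a suitable orthonormal basis, the coordinates of $\Z$ are $(2Y-1)X^{(1)}$, $p-1$ standard normal variables, and $t\zeta$. They are independent and each takes both signs. So the risk is strictly convex and coercive, and $Q_{\bm\theta,t}\in\mathcal P_q$. The coefficient of $t\zeta$ in its minimizer is $c/t$, where $c$ does not depend on $t$ or $\bm\theta$. We have $c\ne0$ because $E\zeta\ne0$. Using this coordinate alone shows that
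\[
R^*(Q_{\bm\theta,t})\le H(\epsilon):=-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon).
\]

Let $\overline Q_t$ be the average of $Q_{\bm\theta,t}^n$ over uniform $\bm\theta$. Condition on all the $(X_i^{(1)},Y_i,\zeta_i)$, and consider the $n\times p$ matrix of the remaining covariates. Under both $P^n$ and $\overline Q_t$ its law is invariant under rotations of $\R^p$. So its conditional law given its $n\times n$ Gram matrix $\Gamma$ is the same in all cases. Under $P^n$, the matrix $\Gamma$ is Wishart with $p$ degrees of freedom. Under $\overline Q_t$, it is a Wishart matrix with $p-1$ degrees of freedom plus $t^2\bm u\bm u^T$, where $u_i=\zeta_i(2Y_i-1)$.

These Wishart laws have densities, and translation is continuous in $L^1$. So $\overline Q_t\to\overline Q_0$ in total variation as $t\to0$, for fixed $n$, $q$ and $\epsilon$. The law $\overline Q_0$ does not depend on $\epsilon$. By honesty,
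\[
\overline Q_0\big(C_n\subset\{\be:\|\be\|\le r\}\big)\le\alpha,\qquad \overline Q_0\big(\widehat R_n>H(\epsilon)\big)\le\alpha
\]
for all $r$ and $\epsilon$. Letting $r\to\infty$ and $\epsilon\to0$, each event in the statement has probability at most $\alpha$ under $\overline Q_0$.

From the Wishart densities,
\[
\Lambda:=\frac{d\overline Q_0}{dP^n}=\frac{(\det\Gamma)^{-1/2}}{E_P(\det\Gamma)^{-1/2}} .
\]
Under $P^n$, $\det\Gamma$ is distributed as a product of independent $\chi^2_j$ variables, $p-n<j\le p$. For fixed $x$, Stirling's formula gives $\log E(\chi_j^2)^x=xE\log\chi_j^2+x^2/j+O(j^{-2})$. Hence, for each real $z$,
\[
\log E_P\Lambda^z=\frac{z^2-z}4\sum_{j=p-n+1}^p\frac1j+o(1)\longrightarrow\frac{z^2-z}2\,v,\qquad v=-\tfrac12\log(1-\delta).
\]
Thus $\log\Lambda$ converges in law to $\mathcal N(-v/2,v)$ under $P^n$ and to $\mathcal N(v/2,v)$ under $\overline Q_0$. By the Neyman--Pearson lemma, events of $\overline Q_0$-probability at most $\alpha$ have $P^n$-probability at most $\Phi(\Phi^{-1}(\alpha)+\sqrt v)+o(1)$.
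\end{proof}

For example, if $\alpha=0.05$ and $n/q\to0.9$, an honest region is bounded with limiting probability below $0.29$. If $n/q\to1.1$ and the signal is bounded, the region of Theorem \ref{th3} is bounded with probability tending to one. In both cases the sample is completely separated with probability tending to one.

\section{Conclusions}

We have determined what the logistic score equation allows one to conclude with guaranteed coverage. The values that no honest procedure can reject form the compact set $\U(P)$. Thus the data can show that a vector of coefficients is too large, but never that it is too small. Any region that shrinks to a nonzero $\be(P)$ loses its level under other laws, whatever the divergence or the calibration. For laws satisfying {\bf R1}--{\bf R3} and $q=o(n)$, empirical likelihood with its multiplier restricted to a segment recovers $\U(P)$.

For the same laws, $(1+\varepsilon)q$ observations are asymptotically enough for a region of optimal order and for an exact lower bound on the minimal risk. For Gaussian covariates, $(1-\varepsilon)q$ observations are not. So the convex hull condition is a limitation of weights placed on the sample, and it does not mark the limit of distribution-free inference.

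Theorem \ref{th3} gives no rate of convergence. Its constant $C(K,\varepsilon)$ and its thresholds $n_\iota$ are very large, and we do not know how to check {\bf V1} in polynomial time. A practical procedure for separated samples, and the behaviour when $n/q\to1$, remain open.

\end{document}
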